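# Weighted projections to the positive semi-definite cone: stability independent of the weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the solution of $\min_{X\ge0}\sum_i w_i(\langle B_i,X\rangle-c_i)^2$, where the fixed matrices $B_i$ span the symmetric $m\times m$ matrices, $m\ge2$, and the positive weights $w_i$ are arbitrary. Without the constraint, a theorem of Dikin, Stewart and Todd says that the solution is Lipschitz in $c$, uniformly in the weights. We determine what remains of this on the semi-definite cone. We characterise uniform boundedness and uniform continuity, both of which can fail. For bounded data and almost all $B_i$, the solution is uniformly Hölder with exponent $1/2$, which is sharp if some $B_i$ is positive definite. For almost all rank-one measurements $B_i=b_ib_i^T$, the sharp exponent is $1/3$ if $m\le3$ and $1/4$ if $m\ge4$. For $m=3$ and pairwise non-parallel $b_i$, the setting of diffusion tensor imaging, uniform continuity holds exactly when no three $b_i$ are coplanar. Given a uniform Hölder bound, the solution can be approximated in a number of Newton steps that is independent of the weights.

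**Mathematics subject classification:** 90C22, 90C31, 65F35, 92C55.

**Keywords:** semi-definite, projection, weighted least squares, error bound, diffusion tensor imaging.

## 1. Introduction

Let $B_1,\dots,B_N$ span the space $\mathcal S_m$ of real symmetric $m\times m$ matrices, $m\ge2$, so that the operator $BX:=(\langle B_i,X\rangle)_{i=1}^N$ is injective. Given $c\in\mathbb R^N$ and weights $w_1,\dots,w_N>0$, we denote by $\Pi_w(c)$ the unique solution of

$$\min_{X\in\mathcal S_m^+}\ \frac12\sum_{i=1}^Nw_i\big(\langle B_i,X\rangle-c_i\big)^2, \tag{P}$$

where $\mathcal S_m^+$ is the positive semi-definite cone. This is the weighted projection studied by Valkonen [17], with Hessian $M=B^*WB$ for $W:=\operatorname{diag}(w)$. His iteration bound depends on the condition number $\kappa$ of $M$. So does the standard Lipschitz bound for $\Pi_w$, which is of order $\sqrt\kappa$.

The application in [17] is diffusion tensor imaging (DTI), where $m=3$ and $B_i=b_ib_i^T$ for gradient directions $b_i$. The directions are fixed for the whole image. The weights, when used, change from voxel to voxel: they compensate for taking logarithms of the signal [1], or suppress outliers [6]. They can make $\kappa$ arbitrarily large. We therefore ask how stable the projection is *when $B$ is fixed but nothing is known about the weights*. The quantity to be determined is

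$$\omega(\varepsilon):=\sup\big\{\|\Pi_w(c)-\Pi_w(c')\|\ \big|\ w>0,\ \|c\|,\|c'\|\le1,\ \|c-c'\|\le\varepsilon\big\}.$$

Without the constraint the answer is classical. For $A\in\mathbb R^{N\times n}$ of rank $n$,

$$\chi(A):=\sup_{w>0}\|(A^TWA)^{-1}A^TW\|_2=\max_J\|A_J^{-1}\|_2<\infty, \tag{1.1}$$

where $A_J$ runs over the non-singular $n\times n$ submatrices. This goes back to Dikin [8], Stewart [14], Todd [16], and Ben-Tal and Teboulle [2]; see [9] for this formulation and for non-diagonal weights. It underlies the layered interior point method of Vavasis and Ye [18]. It also extends to polyhedral cones, by applying it on the span of each of the finitely many faces. We know of no version for $\mathcal S_m^+$.

The closest results concern equality constraints, which arise when some weights tend to infinity. Sturm [15] proved Hölder error bounds for a fixed semi-definite system, with exponents that can be exponentially small in $m$; see [12] for recent refinements. These bounds, like the perturbation theory of [4], have constants that depend on the right-hand side. Closedness of linear images of $\mathcal S_m^+$ is studied in [13, 5, 10]. Weis [19] related the openness of such linear maps to the continuity of maximum-entropy inference.

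In this paper we show that closedness and openness, for all subsets of the measurements, characterise the finiteness of $\omega$ and its continuity at zero. Our main result, Theorem 5.1, then gives the following rates as $\varepsilon\searrow0$.

| Measurements | $\omega(\varepsilon)$ |
|---|---|
| almost all $B_i\in\mathcal S_m$ | $O(\varepsilon^{1/2})$, sharp if some $B_i>0$ |
| $B_i=b_ib_i^T$, $m\le3$, any $m$ directions independent | $\asymp\varepsilon^{1/3}$ |
| $B_i=b_ib_i^T$, $m\ge4$, almost all directions | $\asymp\varepsilon^{1/4}$ |
| $B_i=b_ib_i^T$, $m=3$, three coplanar, pairwise non-parallel directions | $\asymp1$ |

The weights may occupy $N$ widely separated scales, and treating one scale at a time would lose a root at each. The point is that the generic exponent never falls below $1/4$, whatever $m$ and $N$ are. The constants do depend on $B$. The upper bound in the first row is explicit, while those in the second and third rows come from compactness.

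We start with optimality conditions in Section 2, and study boundedness and continuity in Section 3. We prove the rates in Section 4 and their sharpness in Section 5, where we also derive an error bound that is uniform in the right-hand side. Finally, in Section 6, we remove the weights from the iteration complexity of (P).

## 2. Optimality conditions and infinite weights

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_2$ for the operator norm. The letters $K$ and $\gamma$ denote positive constants, which may change from line to line. Unless otherwise stated they depend only on $B$. For an index set $I$ we put $B_IX:=(\langle B_i,X\rangle)_{i\in I}$, and define the *fibre*

$$\mathcal F_I(a):=\{X\in\mathcal S_m^+\mid B_IX=a\}.$$

The solution $X=\Pi_w(c)$ is characterised by

$$y=W(BX-c),\quad S=B^*y,\quad SX=0\quad\text{for}\quad X,S\in\mathcal S_m^+. \tag{C}$$

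Clearly $\Pi_{sw}(tc)=t\,\Pi_w(c)$ for $s,t>0$, and $\Pi_w(BX)=X$ for $X\ge0$. In particular, $\omega$ is finite if and only if $\|\Pi_w(c)\|\le K\|c\|$ for all $w$ and $c$.

When $(X',y',S')$ solves (C) for the same weights and data $c'$, we write

$$Z:=X-X',\quad z:=BZ,\quad h:=c-c',\quad\text{so that}\quad y_i-y_i'=w_i(z_i-h_i). \tag{2.1}$$

For any $S,X\ge0$ and any orthogonal projector $P$, the factorisation $PSX=(PS^{1/2})(S^{1/2}X^{1/2})X^{1/2}$ gives

$$\|PSX\|^2\le\|PSP\|_2\,\|X\|_2\,\langle S,X\rangle. \tag{2.2}$$

If $\mathcal F_I(c_I)\ne\emptyset$, we let $\Pi_w^I(c)$ be the unique minimiser of $\sum_{i\notin I}w_i(\langle B_i,X\rangle-c_i)^2$ over this fibre.

**Lemma 2.1.** *Let $w(t)$ be $w$ with the entries in $I$ multiplied by $t$. If $\mathcal F_I(c_I)\ne\emptyset$, then $\Pi_{w(t)}(c)\to\Pi_w^I(c)$ as $t\to\infty$. If also $\mathcal F_I(c_I')\ne\emptyset$ and $\|c\|,\|c'\|\le R$ for some $R>0$, then*

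$$\|\Pi_w^I(c)-\Pi_w^I(c')\|\le R\,\omega(\|c-c'\|/R). \tag{2.3}$$

*Moreover, if $X\ge0$, $\mathcal F_I(a)\neq\emptyset$ and $\|BX\|+\|a\|\le R$, then*

$$\operatorname{dist}(X,\mathcal F_I(a))\le R\,\omega(\|B_IX-a\|/R). \tag{2.4}$$

*Proof.* The optimal value for $w(t)$ is at most the value at $\Pi_w^I(c)$, which does not depend on $t$. Hence the solutions are bounded for $t\ge1$, and their residuals in $I$ tend to zero. Every cluster point is thus a minimiser on the fibre, which proves convergence. Passing to the limit in the definition of $\omega$ gives (2.3). For (2.4), take $c=BX$ and let $c'$ be $c$ with $c_I$ replaced by $a$. □

## 3. Boundedness and continuity

We first settle the qualitative questions. The following lemma is close to the closedness criteria of Pataki [13].

**Lemma 3.1.** *The cone $B_I\mathcal S_m^+$ is closed if and only if every non-empty fibre $\mathcal F_I(a)$ contains a matrix of norm at most $K\|a\|$.*

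*Proof.* Such a bound implies closedness by compactness. Conversely, assume closedness. Let $S_0$ have maximal rank among the positive semi-definite matrices in the range of $B_I^*$, and let $Q$ project orthogonally onto the range of $S_0$. Then $B_I^*y\ge0$ implies $B_I^*y=Q(B_I^*y)Q$.

The subspace $\mathcal E:=\{B_I(V-QVQ)\mid V\in\mathcal S_m\}$ is therefore orthogonal to the dual cone of $B_I\mathcal S_m^+$. By the bipolar theorem it lies in $B_I\mathcal S_m^+$. Choosing preimages for a basis of $\mathcal E$ and for its negatives, we see that every $a\in\mathcal E$ has a preimage in $\mathcal S_m^+$ of norm at most $K\|a\|$.

Now let $X\in\mathcal F_I(a)$. Then $\|QXQ\|\le K\langle S_0,X\rangle\le K\|a\|$. Adding to $QXQ$ such a preimage of $a-B_I(QXQ)\in\mathcal E$ gives the required matrix. □

**Theorem 3.1.**

1. *The function $\omega$ is finite if and only if $B_I\mathcal S_m^+$ is closed for every $I$.*
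2. *We have $\omega(\varepsilon)\to0$ as $\varepsilon\searrow0$ if and only if $B_I:\mathcal S_m^+\to B_I\mathcal S_m^+$ is open, in the relative topologies, for every $I$.*

*Proof.* Necessity follows from (2.4), in the first part with $X=0$ and Lemma 3.1.

For sufficiency in the first part, order the weights decreasingly and let $X=\Pi_w(c)$ with $\|c\|\le1$. Suppose that $\|B_IX\|\le K$ for $I=\{1,\dots,j-1\}$. Lemma 3.1 gives $\tilde X\in\mathcal F_I(B_IX)$ with $\|\tilde X\|\le K$. Comparing objective values,

$$w_j(\langle B_j,X\rangle-c_j)^2\le\sum_{i\ge j}w_i(\langle B_i,\tilde X\rangle-c_i)^2\le Kw_j.$$

By induction $\|BX\|\le K$, and hence $\|X\|\le K$.

For the second part, openness at zero gives the bound of Lemma 3.1, so $\omega$ is finite. If $\omega(\varepsilon)\not\to0$, there are weights $w^n$ and data $c^n,c'^n\to c$ whose solutions $X_n,X_n'$ converge to different limits $X,X'$. Let $I:=\{i\mid\langle B_i,X-X'\rangle=0\}$. After scaling and passing to a subsequence, $w_i^n\to\bar w_i$ for $i\notin I$, with $\max_{i\notin I}\bar w_i=1$. Put

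$$\phi(V):=\sum_{i\notin I}\bar w_i(\langle B_i,V\rangle-c_i)^2.$$

By openness, $\bar X:=(X+X')/2$ is a limit of points of $\mathcal F_I(B_IX_n)$. The optimality of $X_n$ then gives $\phi(X)\le\phi(\bar X)$, and likewise $\phi(X')\le\phi(\bar X)$. This contradicts the strict convexity of $\phi$ on the segment $[X,X']$. □

**Remark 3.1** (Entrywise weights)**.** If $B$ lists the entries of $X$, then $\omega=\infty$, because the image of $\mathcal S_m^+$ under $X\mapsto(X_{11},X_{12})$ is not closed.

For rank-one measurements $\omega$ is always finite. The bound involves only the constant (1.1) of the directions in $\mathbb R^m$, and not that of the operator $B$.

**Proposition 3.1.** *Let $B_i=b_ib_i^T$, and let $\chi$ be the constant (1.1) of the matrix with rows $b_i^T$. Then*

$$\frac{\chi^2}{m}\le\sup_{w>0,\ c\ne0}\frac{\operatorname{tr}\Pi_w(c)}{\|c\|_1}\le\chi^2.$$

*Proof.* Let $(X,y,S)$ solve (C), and set $I:=\{i\mid y_i\le0\}$. Every $u$ in the range of $X$ satisfies $\sum_iy_i\langle b_i,u\rangle b_i=Su=0$. This is the Lagrange condition for

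$$\min_v\ \sum_{i\notin I}y_i\langle b_i,v\rangle^2\quad\text{such that}\quad\langle b_i,v\rangle=\langle b_i,u\rangle,\quad(i\in I).$$

Since the $b_i$ span $\mathbb R^m$, the vector $u$ is the unique solution. As in Lemma 2.1, it is a limit of unconstrained weighted least-squares solutions, with data $\langle b_i,u\rangle$ on $I$ and zero elsewhere. Thus $\|u\|^2\le\chi^2\sum_{i\in I}\langle b_i,u\rangle^2$. Summing over the columns $u$ of $X^{1/2}$, and using $\langle B_i,X\rangle\le c_i$ on $I$, we get the upper bound.

For the lower bound, let $J$ attain the maximum in (1.1). The basis dual to $(b_i)_{i\in J}$ contains a vector $d_j$ with $\|d_j\|^2\ge\chi^2/m$. If $c$ is the $j$th unit vector, then $\mathcal F_J(c_J)=\{d_jd_j^T\}$, and Lemma 2.1 applies. □

## 4. Rates of continuity

We begin with general matrices $B_i$. Multiplying $B$ by a scalar, we may take $\|B_i\|\le1$. We assume for some $\eta\in(0,1]$ that

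$$\|BZ\|_\infty\ge\eta\|Z\|\quad\text{and}\quad\|(B^*y)Z\|^2+\sum_i|y_i|\langle B_i,Z\rangle^2\ge\eta^2\|Z\|^2 \tag{A}$$

for all $Z\in\mathcal S_m$ and all $y$ with $\|y\|_1=1$ and $B^*y\ge0$. Lemma 4.2 below shows that this almost always holds.

**Proposition 4.1.** *Suppose (A) holds, and $\|c\|_\infty,\|c'\|_\infty\le1$. Then for all $w>0$,*

$$\|\Pi_w(c)\|\le2\eta^{-2}\quad\text{and}\quad\|\Pi_w(c)-\Pi_w(c')\|\le4\eta^{-2}\|c-c'\|_\infty^{1/2}.$$

*Proof.* If $y=0$, then $BX=c$ and $\|X\|\le\eta^{-1}$. Otherwise scale $w$ so that $\|y\|_1=1$. The residual $r:=BX-c$ has the signs of $y$, and $\langle y,BX\rangle=0$. Hence $\sum_i|y_i||r_i|=-\langle y,c\rangle\le1$, and so $\sum_i|y_i||\langle B_i,X\rangle|\le2$. Applying (A) to $X$ gives $\eta^2\|X\|^2\le2\|X\|$, which is the first claim.

Let $\varepsilon:=\|h\|_\infty\le2$. If $y=y'=0$, then $\|Z\|\le\varepsilon/\eta$, which suffices. Otherwise we may assume $\|y'\|_1\le\|y\|_1=1$. Expanding $\langle S-S',Z\rangle=\langle y-y',z\rangle$ by (C) and (2.1) gives

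$$\langle S,X'\rangle+\langle S',X\rangle+\sum_iw_i(z_i-h_i)^2=-\langle y-y',h\rangle\le2\varepsilon. \tag{4.1}$$

By (2.2) and the first claim, $\|SZ\|^2=\|SX'\|^2\le2\eta^{-2}\langle S,X'\rangle$. Also $|y_i|=w_i|r_i|\le3\eta^{-2}w_i$, so that

$$\sum_i|y_i|z_i^2\le6\eta^{-2}\sum_iw_i(z_i-h_i)^2+2\varepsilon^2.$$

Now (A) and (4.1) yield $\eta^2\|Z\|^2\le12\eta^{-2}\varepsilon+2\varepsilon^2\le16\eta^{-2}\varepsilon$. □

Rank-one measurements never satisfy (A): take $B^*y=b_1b_1^T$ and any $Z\neq0$ with $Zb_1=0$. The following condition allows for this degeneracy. For $0\ne Z\in\mathcal S_m$, put

$$J(Z):=\{i\mid Zb_i=0\},\qquad H(Z):=\{i\mid b_i^TZb_i=0\}\setminus J(Z),$$

and let $P_Z$ be the orthogonal projector onto $\{b_i\mid i\in J(Z)\}^\perp$. We call the directions *regular* if

- **(R1)** any $m$ of them are linearly independent, and
- **(R2)** for every $Z\ne0$, the only $T\in\operatorname{span}\{B_i\mid i\in H(Z)\}$ with $P_ZTP_Z\ge0$ and $P_ZTZ=0$ is $T=0$.

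The multipliers $y_i$ for $i\in J(Z)$ can be far larger than the others. To eliminate them, we modify the two solutions before comparing them.

Let $F$ index linearly independent directions, and choose vectors $d_i$ with $\langle d_i,b_j\rangle=\delta_{ij}$ for $i,j\in F$. With the notation (2.1), set

$$G:=\sum_{i\notin F}y_iB_i,\qquad F_-:=\{i\in F\mid(y_i-y_i')z_i<0\}.$$

Write $U:=X^{1/2}$ and $Ub_i=\xi_in_i$, where $\xi_i\ge0$ and $\|n_i\|=1$. Thus $\xi_i^2=\langle B_i,X\rangle$. Define the primed quantities likewise, and put

$$\tilde U:=U+\sum_{i\in F_-}(\xi_i'-\xi_i)d_in_i^T,\qquad\tilde X:=\tilde U\tilde U^T. \tag{4.2}$$

Exchanging primed and unprimed quantities defines $\tilde X'$.

**Lemma 4.1.** *We have $|\xi_i-\xi_i'|\le|h_i|^{1/2}$ for $i\in F_-$, and*

$$\langle S,\tilde X'\rangle+\langle S',\tilde X\rangle+\langle G-G',Z\rangle\le\langle G,\tilde X'-X'\rangle+\langle G',\tilde X-X\rangle. \tag{4.3}$$

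*Proof.* For $i\in F_-$ we have $(z_i-h_i)z_i<0$, so $(\xi_i-\xi_i')^2\le|z_i|<|h_i|$. By complementarity,

$$\langle S,\tilde X'\rangle+\langle S',\tilde X\rangle=\langle S,\tilde X'-X\rangle+\langle S',\tilde X-X'\rangle.$$

Insert $S=G+\sum_{i\in F}y_iB_i$ on the right, and likewise $S'$. An index $i\in F_-$ contributes zero, because $\langle B_i,\tilde X\rangle=\xi_i'^2$ and $\langle B_i,\tilde X'\rangle=\xi_i^2$. For $i\in F\setminus F_-$, the modification (4.2) does not change the $i$th measurement, so the contribution is $-(y_i-y_i')z_i\le0$. What remains is $\langle G,\tilde X'-X'-Z\rangle+\langle G',\tilde X-X+Z\rangle$. □

The next proposition is the core of the paper.

**Proposition 4.2.** *Let $B_i=b_ib_i^T$ with regular directions. Then $\omega(\varepsilon)\le K\varepsilon^\alpha$, where $\alpha=1/3$ if $m\le3$, and $\alpha=1/4$ if $m\ge4$.*

*Proof.* Suppose not. Then there is a sequence of triples $(w,c,c')$, with $\|c\|,\|c'\|\le1$, along which $\varepsilon:=\|c-c'\|$ and $\delta:=\|Z\|$ satisfy

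$$\varepsilon^\alpha=o(\delta). \tag{4.4}$$

We omit the sequence index, pass freely to subsequences, and let constants depend on the sequence. By Proposition 3.1, $X$ and $X'$ are bounded. Hence $\varepsilon\to0$ and $\sqrt\varepsilon=o(\delta)$.

We may assume that $Z/\delta\to\bar Z$. Put $J:=J(\bar Z)$, $H:=H(\bar Z)$ and $P:=P_{\bar Z}$. The set $L$ of remaining indices is non-empty, since $B$ is injective. Scale the weights so that $\max_{i\in L}w_i=1$. For $i\in L$ we eventually have $|z_i|\ge\gamma\delta$, so (2.1) gives

$$y_L,\,y_L'=O(1),\qquad y_L-y_L'=O(\delta),\qquad\sum_{i\in L}(y_i-y_i')z_i\ge\gamma\delta^2. \tag{4.5}$$

*Case 1: $|J\cup H|\le m$.* By (R1) we may use Lemma 4.1 with $F=J\cup H$. Then $G,G'=O(1)$ and $G-G'=O(\delta)$, while $\tilde X-X$ and $\tilde X'-X'$ are $O(\sqrt\varepsilon)$.

Put $p_i:=y_i\xi_i$ and $p_i':=y_i'\xi_i'$ for $i\in F$. From $USd_i=0$ we get $UGd_i=-p_in_i$. Expanding (4.2) therefore gives

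$$\langle G,\tilde X-X\rangle=2\sum_{i\in F_-}(\xi_i-\xi_i')p_i+O(\varepsilon),$$

and the same holds with primed and unprimed quantities exchanged. Exchanging $G$ and $G'$ on the right of (4.3) costs $O(\delta\sqrt\varepsilon)$. Thus

$$\gamma\delta^2\le2\sum_{i\in F_-}(\xi_i-\xi_i')(p_i-p_i')+O(\delta\sqrt\varepsilon+\varepsilon). \tag{4.6}$$

Let $i\in F_-$, so that $\xi_i-\xi_i'$ and $y_i-y_i'$ have opposite signs. If $y_iy_i'\le0$, then $p_i-p_i'$ is zero or has the sign of $y_i-y_i'$. The term in (4.6) is then non-positive. If $y_iy_i'>0$, then $p_i^2=d_i^TGXGd_i$ gives

$$(p_i-p_i')^2\le|p_i^2-p_i'^2|=O(\delta).$$

Consequently $\delta^2=O(\sqrt{\varepsilon\delta})$, that is, $\delta=O(\varepsilon^{1/3})$. This contradicts (4.4).

*Case 2: $|J\cup H|>m$.* We first observe that $J=\emptyset$ if $m\le3$. Indeed, suppose $j\in J$. If $\bar Z$ is semi-definite, then $H=\emptyset$ and $|J|<m$. Otherwise $m=3$, and the zeros of the quadratic form $\bar Z$ form two planes through $b_j$. By (R1) each plane contains at most one further direction, so $|J\cup H|\le3$.

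Next we deal with linear dependencies among the $B_i$ for $i\in H$. Let $\Xi$ project $\mathbb R^H$ onto the range of $B_H$, orthogonally in the $w_H$-weighted inner product. By (1.1), $\|\Xi\|_2\le K$. Replace $c_H,c_H'$ by $\Xi c_H,\Xi c_H'$. This changes neither $X,X',S,S'$ nor (4.5), and keeps $h=O(\varepsilon)$. The residual on $H$ now lies in the range of $B_H$. Hence, with $B_H^\dagger$ the pseudoinverse,

$$\langle y_H,a\rangle=\langle y_H,\Xi a\rangle=\langle B_H^*y_H,B_H^\dagger\Xi a\rangle,\quad(a\in\mathbb R^H).$$

It follows that

$$\|y_H\|\le K\|B_H^*y_H\|,\quad\text{and likewise for }y_H'. \tag{4.7}$$

We now use Lemma 4.1 with $F=J$, noting that $|J|<m$. Put $Y:=\max\{1,\|y_H\|,\|y_H'\|\}$, so that $G,G'=O(Y)$. For $i\in H$, (2.1) gives $(y_i-y_i')z_i\ge(y_i-y_i')h_i$. Together with (4.5), this shows that

$$\langle G-G',Z\rangle\ge\gamma\delta^2-O(Y\varepsilon).$$

If $m\le3$, the right-hand side of (4.3) is zero. If $m\ge4$, it is $O(Y\sqrt\varepsilon)$, and $\sqrt\varepsilon=o(\delta^2)$ by (4.4). In either case

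$$\langle S,\tilde X'\rangle+\langle S',\tilde X\rangle+\gamma\delta^2=o(Y\delta^2). \tag{4.8}$$

In particular $Y\to\infty$, and by symmetry we may assume $Y=\|y_H\|$. By (4.5) and (4.7), we may further assume that $G/Y\to T$, where $0\ne T\in\operatorname{span}\{B_i\mid i\in H\}$. Since $PS=PG$, we have $PTP\ge0$. Using $SX=0$, (2.2) and (4.8), we also get

$$\|PG(\tilde X'-X)\|^2=\|PS\tilde X'\|^2\le O(Y)\,\langle S,\tilde X'\rangle=o(Y^2\delta^2).$$

As $(\tilde X'-X)/\delta\to-\bar Z$, this gives $PT\bar Z=0$, contradicting (R2). □

It remains to show that the assumptions are almost always met. The first part of the next lemma is closely related to [10]. The differentiation argument is of the kind used by Connelly [7] for generic frameworks.

**Lemma 4.2.** *Let $N\ge m(m+1)/2$.*

1. *Almost every $B$ satisfies (A), after normalisation, for some $\eta>0$.*
2. *Almost all directions $b_1,\dots,b_N$ are regular.*
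3. *If $m\le3$, then (R1) implies (R2).*

*Proof.* We use two standard facts [3]. A semi-algebraic set of positive measure has interior points. If a semi-algebraic system is solvable for an open set of parameters, then it has a smooth solution on a smaller open set. By shrinking that set, we may also keep ranks and index sets constant. Injectivity of $B$ and (R1) clearly hold almost always.

(1) If $B$ is injective and (A) fails for every $\eta$, compactness gives $y\ne0$ and $Z\ne0$ with $(B^*y)Z=0$ and $y_i\langle B_i,Z\rangle=0$ for all $i$. Suppose that such $y,Z$ depend smoothly on $B$ in an open set. Since $Z$ has constant rank, its derivative in any direction $\dot B$ has the form $\dot Z=DZ+ZD^T$. Thus $\langle B^*y,\dot Z\rangle=0$. Differentiating $\langle B_i,Z\rangle=0$ on the support of $y$, we obtain $\sum_iy_i\langle\dot B_i,Z\rangle=0$ for every $\dot B$. This is impossible.

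(2) Suppose that $Z$ and $T=\sum_{i\in H}y_iB_i\ne0$ violate (R2), where $H=H(Z)$, and that $Z,y$ depend smoothly on the directions in an open set. We vary only the $b_i$ with $i\in H$, so that $P=P_Z$ stays fixed. Then $Z=PZP$ and $\dot Z=DZ+ZD^T$ with $D=PDP$. Hence $PTZ=0$ gives $\langle T,\dot Z\rangle=0$. Differentiating $b_i^TZb_i=0$ yields $\sum_{i\in H}y_i\dot b_i^TZb_i=0$ for all $\dot b$. As $Zb_i\ne0$ for $i\in H$, this forces $y=0$, a contradiction.

(3) Condition (R2) is immediate for non-singular $Z$, where $P_Z$ is the identity, and for semi-definite $Z$, where $H(Z)=\emptyset$. There remains the case $m=3$ with $Z$ indefinite and $\ker Z=\mathbb Rv$. The zeros of the form $Z$ then make up two planes meeting in $\mathbb Rv$. Let $T$ be as in (R2), and write $T=T_1+T_2$, grouping the directions by plane.

If some $b_j$ is parallel to $v$, then $P_Z$ projects onto the range of $Z$, so $P_ZTP_Z=0$. Each plane contains at most one direction from $H(Z)$, and the projections of these directions are independent. Hence $T=0$.

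Otherwise $TZ=0$, so $T\in\mathbb Rvv^T$. The range of $T_1=T-T_2$ lies in both planes, whence $T_1\in\mathbb Rvv^T$. But $T_1$ involves at most two $B_i$, and the matrices $xx^T$ of three pairwise non-parallel vectors $x$ are independent. Thus $T_1=0$, and likewise $T_2=0$. □

## 5. Sharpness of the rates

We now bound $\omega$ from below. Three of the four constructions use the following consequence of (2.4). If $X_t,X_t'\ge0$ are bounded as $t\searrow0$, and $X_t'$ is the only point of its fibre $\mathcal F_I(B_IX_t')$, then for a fixed $R$,

$$\|X_t-X_t'\|\le R\,\omega\big(\|B_I(X_t-X_t')\|/R\big). \tag{5.1}$$

**The exponent 1/2.** Suppose $B_1>0$. Choose $I\ni1$ such that $\ker B_I$ is a line $\mathbb RZ$. Then $Z$ is indefinite, so there is a unit vector $v$ with $v^TZv=0$ and $Zv\ne0$. Let $X':=\mathrm{Id}-vv^T$. If $X'+sZ\ge0$, then $v$ lies in the kernel of this matrix, so $s=0$. Thus $X'$ is alone in its fibre.

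For fixed $\lambda>\|Zv\|^2$ and small $t$, the matrix $X_t:=X'+tZ+\lambda t^2vv^T$ is positive definite. Since $B_I(X_t-X')=O(t^2)$, (5.1) gives $\omega(\varepsilon)\ge\gamma\varepsilon^{1/2}$ for small $\varepsilon$.

**The exponent 1/3.** Let $B_i=b_ib_i^T$, and rotate so that $b_1\ne0$ lies on the first axis. Choose $\bar c$ with $\langle\bar c,BX\rangle=2X_{12}$ for all $X$. Let $c^t$ be $\bar c$ with its first entry replaced by $t\|b_1\|^2$. For $I=\{1\}$ and unit weights, $X_t:=\Pi_w^I(c^t)$ solves

$$\min\ \tfrac12\|BX\|^2-2X_{12}\quad\text{such that}\quad X\ge0,\ X_{11}=t.$$

Clearly $X_0=0$. For $t>0$ we test with $xx^T$, where $x=(t^{1/2},\lambda t^{1/6},0,\dots,0)$. The value is at most $K(t+\lambda^2t^{1/3})^2-2\lambda t^{2/3}$. For a small fixed $\lambda>0$ and all small $t$, this is below $-\lambda t^{2/3}$. Hence

$$2\sqrt{t\,(X_t)_{22}}\ge2(X_t)_{12}\ge\lambda t^{2/3},$$

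so $\|X_t-X_0\|\ge\lambda^2t^{1/3}/4$. By (2.3), $\omega(\varepsilon)\ge\gamma\varepsilon^{1/3}$ for small $\varepsilon$.

**The exponent 1/4.** Let $m\ge4$ and let the directions be regular. We nest two square roots, in the manner of Sturm's example [15]. Again let $b_1$ lie on the first axis, and let $\bar b_i\in\mathbb R^{m-1}$ be $b_i$ without its first entry.

The matrices $\bar b_i\bar b_i^T$ span $\mathcal S_{m-1}$, which has dimension $n:=m(m-1)/2$. Choose $n-1$ independent ones, indexed by $I'$, and let $Z\in\mathcal S_{m-1}$ span their orthogonal complement. Put $I:=I'\cup\{1\}$. By (R1), the $\bar b_i$ with $i\in I'$ span $\mathbb R^{m-1}$, so $Z$ is indefinite.

The set $\{v\mid v^TZv=0,\ Zv\ne0\}$ is then a non-empty manifold of dimension $m-2\ge2$. It therefore contains a unit vector $v$ that is not a multiple of any $\bar b_i$. As $vv^T\perp Z$, there is a matrix

$$S=\begin{pmatrix}*&s^T\\ s&vv^T\end{pmatrix}\in\operatorname{span}\{B_i\mid i\in I'\}.$$

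We claim that $s\notin\mathbb Rv$. If $s=\nu v$, then $u:=(\nu,v)$ satisfies $uu^T\in\operatorname{span}\{B_i\mid i\in I\}$. So $B_I$ has rank less than $n$ on the $n$-dimensional space $\{V\in\mathcal S_m\mid Vu=0\}$, and annihilates some $V\ne0$ in it. Since $I\subset J(V)\cup H(V)$, we can write $uu^T=T_0+T$, with $T_0$ and $T$ spanned by the $B_i$ from $J(V)$ and $H(V)$ respectively. Then $P_VT=P_Vuu^T$, and (R2) gives $T=0$. The directions in $J(V)$ are independent, so $T_0=uu^T$ forces $u$ to be a multiple of one of them. This contradicts the choice of $v$.

We can therefore pick $x\perp v$ with $\langle s,x\rangle<-\|Zv\|^2$. By the choice of $I'$, there is $E\in\mathcal S_{m-1}$ with

$$B_{I'}\begin{pmatrix}0&x^T\\x&E\end{pmatrix}=0.$$

Pairing this matrix with $S$ gives $v^TEv=-2\langle s,x\rangle>2\|Zv\|^2$. With $Q:=\mathrm{Id}-vv^T$, set

$$X':=\begin{pmatrix}0&0\\0&Q\end{pmatrix},\qquad X_t:=\begin{pmatrix}2\|x\|^2t^4&t^2x^T\\t^2x&Q+tZ+t^2E\end{pmatrix}.$$

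The Schur complement of the first entry of $X_t$ is at least $Q/2+tZ+t^2E$. For small $t$ the latter matrix is positive definite on $v^\perp$, and the Schur complement of that block is $t^2(v^TEv-2\|Zv\|^2)+O(t^3)>0$. Thus $X_t\ge0$.

A matrix in the fibre of $X'$ has zero first row, so its lower block lies in $Q+\mathbb RZ$. As in the first construction, it equals $X'$. Since $B_I(X_t-X')=O(t^4)$, (5.1) gives $\omega(\varepsilon)\ge\gamma\varepsilon^{1/4}$ for small $\varepsilon$.

**Coplanar directions.** Let $m=3$, and let $b_1,b_2,b_3$ be coplanar and pairwise non-parallel. Extend $B_1,B_2,B_3$ to five independent measurements, indexed by $I$, and let $\ker B_I=\mathbb RZ$. The form $Z$ vanishes on the plane of $b_1,b_2,b_3$, and also at a direction outside it. Hence $Z=f_2f_3^T+f_3f_2^T$ for some basis $f_1,f_2,f_3$ of $\mathbb R^3$.

Put $x_\pm:=tf_1+f_2\pm f_3$, and let $X_t:=x_+x_+^T$ and $X_t':=x_-x_-^T$. Since $x_-,f_2,f_3$ are independent, $X_t'+sZ$ is indefinite for $s\ne0$. So $X_t'$ is alone in its fibre. But $X_t-X_t'=2Z+O(t)$, and (5.1) gives $\omega(\varepsilon)\ge\gamma$ for every $\varepsilon>0$.

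We collect these results in the main theorem.

**Theorem 5.1.** *Let $m\ge2$ and let $B$ be injective. The following hold as $\varepsilon\searrow0$, with constants depending only on $B$.*

1. *For almost every $B$, we have $\omega(\varepsilon)=O(\varepsilon^{1/2})$. If moreover some $B_i>0$, then $\omega(\varepsilon)\asymp\varepsilon^{1/2}$.*
2. *Let $B_i=b_ib_i^T$ with regular directions, as holds almost always. Then $\omega(\varepsilon)\asymp\varepsilon^{1/3}$ if $m\le3$, and $\omega(\varepsilon)\asymp\varepsilon^{1/4}$ if $m\ge4$.*
3. *Let $m=3$ and $B_i=b_ib_i^T$ with non-zero, pairwise non-parallel directions. Then $\omega(\varepsilon)\asymp\varepsilon^{1/3}$ if no three of them are coplanar, and $\omega(\varepsilon)\asymp1$ otherwise.*

*Proof.* The upper bounds are Propositions 3.1, 4.1 and 4.2, together with Lemma 4.2. The lower bounds were shown above. □

**Corollary 5.1.** *Let $AX=(\langle A_i,X\rangle)_{i=1}^n$, for any $n$. For almost all $A_i\in\mathcal S_m$ with $\alpha=1/2$, and for almost all $A_i=b_ib_i^T$ with $\alpha=1/4$, there is $K=K(A)$ such that*

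$$\operatorname{dist}\big(X,\{V\ge0\mid AV=a\}\big)\le K(\|X\|+\|a\|)^{1-\alpha}\|AX-a\|^\alpha$$

*for every $X\ge0$ and every $a\in A\mathcal S_m^+$.*

*Proof.* By Fubini's theorem, almost every $A$ extends, by further measurements of the same kind, to an operator $B$ with $\omega(\varepsilon)\le K\varepsilon^\alpha$. Now apply (2.4). □

**Remark 5.1** (Noise in DTI)**.** Let $m\le3$ and assume (R1). If $c'=BX'$ for a true tensor $X'\ge0$, then

$$\|\Pi_w(c)-X'\|\le K\|c-c'\|^{1/2},\quad(\|c\|,\|c'\|\le1),$$

even when $w$ is computed from $c$. To see this, run the proof of Proposition 4.2 with $\alpha=1/2$. Case 2 is unchanged. In Case 1 we have $G'=0$ and $G=O(\delta)$, so (4.3) gives $\delta^2=O(\delta\sqrt\varepsilon)$.

The six axes of the icosahedron satisfy (R1). The scheme $(1,\pm1,0)$, $(1,0,\pm1)$, $(0,1,\pm1)$ contains coplanar triples. For that scheme, arbitrarily small noise causes an error of fixed size for suitable bounded tensors and weights. By (1.1), this cannot happen to the unconstrained estimate.

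## 6. A method and its complexity

Standard interior point bounds control the objective value. Turning them into bounds on the distance to the solution costs a term $\sqrt m\log\kappa$, which is unbounded over the weights. We remove it by shrinking the large gaps between consecutive weights. The idea of grouping weights by such gaps comes from [18]. Throughout the section we assume, for some $\alpha\in(0,1]$, that

$$\omega(\varepsilon)\le K_0\varepsilon^\alpha,\quad(\varepsilon>0). \tag{H}$$

In particular $\|\Pi_w(c)\|\le K_0\|c\|$.

**Lemma 6.1.** *There is $K_1\ge1$, depending only on $B$ and the constants in (H), with the following property. Suppose $\min_{i\in I}w_i\ge g\max_{i\notin I}w_i$ for some $g\ge1$, and let $w'$ be $w$ with the entries in $I$ multiplied by $t\ge1$. Then*

$$\|\Pi_w(c)-\Pi_{w'}(c)\|\le K_1g^{-\alpha/2}\|c\|.$$

*Proof.* Take $\|c\|=1$ and $\max_{i\notin I}w_i=1$. Let $(X,y,S)$ and $(X',y',S')$ solve (C) for $w$ and $w'$, and put $z:=B(X-X')$. Then

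$$\langle y-y'/t,z\rangle=-\langle S,X'\rangle-\langle S',X\rangle/t\le0.$$

On the left, the terms with $i\in I$ equal $w_iz_i^2$, and the others are bounded. Hence $\|z_I\|^2\le K/g$. Now $X$ and $X'$ are the values of $\Pi_w^I$ at the data obtained from $c$ by replacing $c_I$ with $B_IX$ and $B_IX'$ respectively. The claim follows from (2.3) and (H). □

**Algorithm 6.1.** Given $w$, data with $\|c\|=1$, an accuracy $\rho\in(0,1)$, and the constants $\alpha,K_0,K_1$, proceed as follows.

1. Order the measurements so that $w_1\ge\dots\ge w_N$, and set $g:=(2NK_1/\rho)^{2/\alpha}$.
2. Set $\hat w_N:=1$ and $\hat w_i:=\hat w_{i+1}\min\{g,w_i/w_{i+1}\}$ for $i=N-1,\dots,1$.
3. Minimise the objective $\hat f$ of (P) with weights $\hat w$ over $\{X\ge0\mid\operatorname{tr}X\le\sqrt mK_0\}$ by barrier path following. Stop at objective accuracy $\theta\rho^2/8$, where $\theta$ is the least eigenvalue of $B^*B$.

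**Theorem 6.1.** *Suppose (H) holds. For all weights, Algorithm 6.1 returns $X\ge0$ with $\|X-\Pi_w(c)\|\le\rho$ after*

$$O\big(\alpha^{-1}N\sqrt m\,\log(K/\rho)\big)$$

*Newton steps in exact arithmetic. Here $K$ depends only on $B$ and the constants in (H).*

*Proof.* We pass from $w$ to a multiple of $\hat w$ by shrinking at most $N-1$ gaps, one at a time. Lemma 6.1 thus gives $\|\Pi_w(c)-\Pi_{\hat w}(c)\|\le\rho/2$. The domain in Step 3 contains $\Pi_{\hat w}(c)$. Since $\hat w_i\ge1$, the function $\hat f$ is $\theta$-strongly convex. The output is therefore within $\rho/2$ of $\Pi_{\hat w}(c)$.

The logarithmic barrier of the domain has parameter $m+1$, and its analytic centre is a known multiple of the identity. Started there, path following minimises a convex quadratic to within a fraction $\tau$ of its variation over the domain in $O(\sqrt m\log(2m/\tau))$ Newton steps [11, Section 3.2]. The variation of $\hat f$ is at most $Kg^{N-1}$, which gives the bound. □

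**Conclusion.** Unlike unconstrained least squares, the weighted projection can lose both boundedness and continuity as the weights vary. For almost all measurements, general or of rank one, it is uniformly Hölder continuous with exponent at least $1/4$. For $m=3$ we have identified the exceptional rank-one schemes exactly. For $m\ge4$ we have shown that regularity is sufficient, and we have not determined the rates of the non-regular schemes.
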